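\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\muC{\mu^{\mathrm C}}
\def\muD{\mu^{\mathrm D}}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\cU{\mathcal U}

\begin{document}
\title{Exact Optimal Control of Convex Energy Storage Networks\\ Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lyapunov optimization operates a storage network within an explicit sub-optimality bound, and so confines the optimal average cost to an interval. We show that no amount of computation can in general shrink this interval to a point. This holds although the costs are convex and piecewise linear, the data are rational, and the state is bounded, fully observed and of fixed dimension.

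For a fixed meshed network of identical lossless storages with finitely supported i.i.d.\ imbalances, it is undecidable whether the optimal cost equals a given rational number. For a ten-bus star with finite Markov imbalances, it is undecidable whether the optimal shortfall is zero, for every rational choice of storage and line parameters. On the same star there is an instance in which shortfall can be avoided forever, but not by a computable policy. Finally, under Markov imbalances, whether \emph{some} finite capacity gives zero average shortfall is decidable without self-discharge and undecidable with it. Our imbalances are correlated across buses, and our results do not preclude approximating the optimal cost.
\end{abstract}

\section{Introduction}
A grid with variable generation can cover a local deficit from storage or from another bus. Deciding between the two under uncertainty is a stochastic control problem. Qin, Chow, Yang and Rajagopal \cite{QCYR} formulated it for generalized storages, which may lose energy over time and in conversion, under i.i.d.\ or Markov disturbances. They gave an online algorithm, a bound on its sub-optimality, and a semidefinite program that minimizes the bound. They settled for a bound because they regarded the exact problem as intractable even for small networks, a claim that they did not prove.

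There are reasons to hope for an exact solution. The problem is convex. Each storage is a scalar integrator, possibly with a leak, and the disturbance never enters its dynamics. If lossless storages could only move whole units of energy, the problem would be a finite Markov decision process, solvable by a linear program.

Earlier work on the limits of such problems is of two kinds. The first is quantitative. The bound of \cite{QCYR} was improved in \cite{QCYR2}. Performance limits are known for storage on grids \cite{KMTZ}, and regret lower bounds are known for a single storage \cite{AN,AKK}. Queueing network control is EXP-complete \cite{PT}, and two-stage stochastic programming is \#P-hard \cite{DS,HKW}. Convex dynamic programs with two state variables have no polynomial-time approximation scheme when the costs are given by an oracle \cite{HN}. None of these results excludes a slow exact algorithm for explicitly given storage networks.

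The second kind proves undecidability for richer models. Examples are products of matrices \cite{BT,BC}, partially observed decision processes \cite{MHC}, linear systems with non-convex control sets \cite{FOPSW}, and additive games on an unbounded integer lattice \cite{NPR}. Recently L\"ofberg \cite{Lof} showed that stability of a given linear model predictive controller is undecidable. These results use general system matrices, hidden states or discrete actions. A storage network has none of them.

This paper proves that the convex storage problem is nevertheless undecidable. First, we show this for i.i.d.\ imbalances on a fixed meshed network. Second, for Markov imbalances, we show it on a ten-bus star with arbitrary storage parameters, and we construct an instance in which every policy that always avoids shortfall is non-computable. Third, we show that self-discharge, one of the features that \cite{QCYR} added to earlier analyses, is exactly what makes it undecidable whether enough storage can remove all shortfall. We know of no earlier undecidability result for storage control with convex costs.

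Our starting point is closest to the undecidability of threshold problems for products of matrices \cite{BT,BC}. Lemma~\ref{lem:linear} is a variant of those results, and its use of squares to turn equalities into one inequality is classical. The new step is to make storages carry out the matrix products. On the star this is done by demands that may or may not arrive. In the i.i.d.\ case it is done by the risk of overflow together with Kirchhoff's voltage law.

Section 2 gives the model and Section 3 states the results. Sections 4 and 5 present the two constructions, and Section 6 concludes. The longer proofs are in the appendices.

\section{Problem Formulation}
\subsection{Storage and Network Models}
We use a special case of the model of \cite{QCYR}. All storages are identical. The level $s_v$ and the operation $u_v$ of the storage at bus $v$ satisfy
\[
s_v(t+1)=\lambda s_v(t)+u_v(t),\qquad 0\le s_v(t)\le S,\qquad |u_v(t)|\le U,\qquad s_v(1)=0,
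\]
where $\lambda\in(0,1]$. Write $x^\pm=\max(\pm x,0)$. The operation $u$ draws from the bus the energy
\[
\phi(u)=u^+/\muC-\muD u^-=\max(u/\muC,\ \muD u),\qquad \muC,\muD\in(0,1].
\]
The storage is \emph{lossless} if $\lambda=\muC=\muD=1$. At a bus without storage we put $u_v=0$. In the notation of \cite{QCYR}, this is a bus whose cost does not involve its storage.

Line flows follow the DC model. The flow on a line is its admittance times the difference of the phase angles at its ends, and is bounded in absolute value by the line capacity. On a tree only the capacity bounds matter. Given the imbalance $\delta_v(t)$, the residual at bus $v$ is
\[
r_v(t)=\delta_v(t)-\phi(u_v(t))+(\text{net inflow to }v).
\]
The cost $g(t)$ is either the \emph{shortfall} $\sum_v r_v(t)^-$ or, for lossless storages, the \emph{absolute imbalance} $\sum_v|r_v(t)|$. Both are convex, and both appear in the experiments of \cite{QCYR}.

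\subsection{Disturbances and Policies}
\begin{assumption}
We have $\delta(t)=\delta(\omega(t))$, where $\omega(t)$ is an irreducible aperiodic Markov chain on a finite set $\Omega$. All data are rational. The \emph{i.i.d.\ case} is the one in which the $\omega(t)$ are independent and identically distributed.
\end{assumption}
A policy chooses feasible operations and flows in period $t$ as a function of $\omega(1),\dots,\omega(t)$. By convexity, randomization does not help. The optimal cost is
\[
J^\star=\inf_{\text{policies}}\ \limsup_{T\to\infty}\frac1T\,\E\sum_{t=1}^T g(t).
\]
A policy is \emph{perfect} if $g(t)=0$ for all $t$ with probability one. It is \emph{computable} if a Turing machine, given the history and a tolerance, outputs $u(t)$ within that tolerance. In our constructions the history of $\delta$ determines that of $\omega$, so it does not matter which of the two is observed.

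\section{Limits on Performance Guarantees}
Fix a set $H\subset\mathbb N$ that is recursively enumerable (r.e.) but undecidable. Each family of instances below is computable from its index $e\in\mathbb N$.

\begin{theorem}[I.I.D.\ Disturbances]\label{thm:iid}
Fix rational $S>2U>0$. There are a meshed DC network with lossless storages at some of its buses, a finite set $\Omega$, a rational $J^\circ>0$, and imbalance maps $\delta^e$ on $\Omega$ with the following property. If $\omega(t)$ is i.i.d.\ uniform and the cost is the absolute imbalance, then $J^\star=J^\circ$ for $e\notin H$ and $J^\star>J^\circ$ for $e\in H$.
\end{theorem}

The \emph{ten-bus star} has a hub without storage and nine leaves with one storage each. Every line has capacity $F$, and the cost is the shortfall. In the statements about this star, $S,U,F>0$ and $\lambda,\muC,\muD\in(0,1]$ are arbitrary fixed rationals. This includes the values $\lambda=0.999$, $\muC=\muD=0.95$ and $U=S/10$ of the five-bus star simulated in \cite{QCYR}.

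\begin{theorem}[Markov Disturbances]\label{thm:star}
There are a Markov chain and imbalance maps $\delta^e$ on the ten-bus star such that a perfect policy exists for $e\notin H$, while $J^\star>0$ for $e\in H$. The maps $\delta^e$ differ in only one state of the chain.
\end{theorem}

\begin{theorem}[Non-Computable Operation]\label{thm:policy}
There is a single Markov instance on the ten-bus star that has a perfect policy but no computable perfect policy.
\end{theorem}

\begin{theorem}[Storage Sizing]\label{thm:size}
Consider the question whether $J^\star=0$ for some finite capacity $S$, the other data of a Markov instance being given.
\begin{enumerate}
\item If $\lambda=1$, the question is decidable, for every network and either cost.
\item For each rational $\lambda\in(0,1)$, it is undecidable on the ten-bus star. In fact, the instances of Theorem~\ref{thm:star} with $e\in H$ keep $J^\star>0$ when $S$ and $U$ are replaced by any finite values.
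\end{enumerate}
\end{theorem}

Thus, with self-discharge, no algorithm can distinguish the instances in which the installed storage suffices from those in which no amount of storage does. The next result shows that the threshold in Theorem~\ref{thm:iid} has to be positive, and that Theorem~\ref{thm:star} needs Markov dependence.

\begin{proposition}[Zero Cost in the I.I.D.\ Case]\label{prop:lp}
In the i.i.d.\ case, a linear program decides whether $J^\star=0$.
\end{proposition}

Appendix~\ref{app:dec} proves Proposition~\ref{prop:lp} and the first part of Theorem~\ref{thm:size}.

\begin{remark}[No Exact Program]
No algorithm can turn every instance into a finite linear, semidefinite or polynomial optimization problem with rational data whose value is $J^\star$. Otherwise Tarski's decision procedure for the real field \cite{Tar} would decide $H$. The same holds for the value of storage, which \cite{QCYR} estimates by an interval. It equals the cost without storage, a rational number given by linear programming, minus $J^\star$.
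\end{remark}

\begin{remark}[Scope]
These results concern exact optimality and the complete removal of shortfall. They do not exclude policies within any prescribed positive tolerance of $J^\star$. Nor does Theorem~\ref{thm:policy} exclude a computable policy whose shortfall tends to zero over time.
\end{remark}

\section{Analysis for Star Networks}
We let nature guess a halting computation. Each wrong guess creates slack for the controller, so only a correct computation can cause a shortfall. We first express this with linear operations, then as a game, and then on the star.

\subsection{Linear Encoding}
An \emph{elementary operation} on $x\in\R^4$ is the identity, $x_i\leftarrow0$, or $x_i\leftarrow x_i\pm x_k$ with $k\ne i$. Put
\[
x(e,\alpha)=(1,\ 2^e,\ 0,\ 4^e-\alpha).
\]

\begin{lemma}[Linear Encoding]\label{lem:linear}
For each r.e.\ set $H'$ there is a finite directed graph with a start node, a final node, and edges labeled by elementary operations, with the following property for all $e\in\mathbb N$ and $\alpha\in\R$. Apply to $x(e,\alpha)$ the operations along any walk from the start node to the final node. Then $x_4+\alpha$ ends as a nonnegative integer. It ends at zero for some walk if and only if $e\in H'$.
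\end{lemma}
\begin{proof}
The coordinate $x_4$ accumulates the squared errors of a guessed computation. See Appendix~\ref{app:star}.
\end{proof}

\subsection{Splitting Games}
For a vector $y$ and an index set $K$, write $y(K)=\sum_{k\in K}y_k$.

\begin{definition}[Splitting Game]
The position is a node of a finite directed graph and a vector $y\in\R^6$ with sum zero. Each edge is labeled by two distinct slots $(i,j)$ and a possibly empty list of conditions $p=y(K)$, with $K\subset\{1,\dots,6\}$. In a move, nature picks an outgoing edge. The controller then picks a real $p$ that meets the listed conditions, and $(y_i,y_j)$ becomes $(p,\ y_i+y_j-p)$. The controller loses if there is no such $p$, or if $y_4<0$ at a node marked final. A strategy is winning if it never loses.
\end{definition}

We keep the data in slots 1 to 4. Slot 5 is zero between operations, and slot 6 balances the sum. The operations are implemented as follows.
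\begin{center}
\begin{tabular}{ll}
Operation & Edges\\ \hline
$y_i\leftarrow y_i+y_k$ & $(i,6)$ with $p=y_i+y_k$\\
$y_i\leftarrow y_i-y_k$ & $(6,i)$ with $p=y_6+y_k$\\
$y_i\leftarrow0$ & $(i,6)$ with $p=0$\\
$y_i\leftarrow y_i/2$ & $(i,5)$ with no condition; $(i,5)$ with $p=y_i$ and $p=y_5$; $(5,6)$ with $p=0$
\end{tabular}
\end{center}
In the last row the controller must split $y_i$ evenly, or it loses on the next edge.

To \emph{compile} a graph of elementary operations, we implement each operation and then halve slots 1 to 4. All moves of the controller are then forced. Up to a common positive factor, the data follow the original operations. The quantity $\max_{i\le4}|y_i|$ at most doubles during a compiled operation and has not increased at its end.

\subsection{Realization on the Star}
Let a splitting game be given, with a rational initial vector $y^0$ satisfying $\|y^0\|_\infty\le1$. A period is described by a set $A$ of leaves called the \emph{pool}, a joint allowance $z$ for the pool, and an allowance $w_v$ for each leaf $v\notin A$. We set $\delta_v=0$ on $A$ and use two types of period:
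\begin{align*}
\text{supply:}&\quad \delta_v=w_v-F\ \ (v\notin A),\qquad \delta_{\rm hub}=z+(9-|A|)F,\\
\text{demand:}&\quad \delta_v=w_v+F\ \ (v\notin A),\qquad \delta_{\rm hub}=z-(9-|A|)F.
\end{align*}
Let $f_v\in[-F,F]$ be the flow from the hub to $v$. Zero shortfall means $\phi(u_v)\le\delta_v+f_v$ at every leaf and $\sum_vf_v\le\delta_{\rm hub}$. For the two types this implies, respectively,
\begin{gather}
\phi(u_v)\le w_v\ \ (v\notin A),\qquad \sum_v\phi(u_v)\le z+\sum_{v\notin A}w_v,\label{eq:supply}\\
\sum_{v\in A}\phi(u_v)+\sum_{v\notin A}\big(\phi(u_v)-w_v\big)^+\le z.\label{eq:demand}
\end{gather}
Conversely, for either type, zero shortfall is attained whenever
\begin{equation}\label{eq:suff}
\phi(u_v)\le w_v\ \ (v\notin A),\qquad \sum_{v\in A}\phi(u_v)\le z,\qquad |\phi(u_v)|\le F/2\ \ (v\in A).
\end{equation}
Indeed, take $f_v=\phi(u_v)$ on $A$, and outside $A$ take $f_v=F$ for supply and $f_v=-F$ for demand. These statements remain true if an amount $\gamma\in[0,F/2]$ of imbalance is moved from the hub to one leaf of the pool, whose flow is then reduced by $\gamma$.

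Put $\beta=\frac12\min(S,U,\muC F/2)$ and $\rho=\lceil S/U\rceil$. At any time, six leaves form the \emph{register} $R$ and are identified with the six slots. The other three form the \emph{workspace} $W$. The deviations $s_v-\beta$ on $R$ will be proportional to $y$. We use the following periods.
\begin{center}
\begin{tabular}{lllll}
Period & Type & Pool & $z$ & $w_v$\\ \hline
idle & supply & $\emptyset$ & $0$ & $0$\\
fill & supply & $\emptyset$ & $0$ & $\phi(S/\rho)$\\
drain & supply & $\emptyset$ & $0$ & $\phi(-S/\rho)$\\
load & supply & $\emptyset$ & $0$ & $\phi(\beta+\beta y^0_v/2)$ on $R$, and $0$ on $W$\\
write & supply & $W$ & $3\beta/\muC$ & $\phi((1-\lambda)\beta)$\\
erase & demand & $W$ & $-3\lambda\beta\muD$ & $\phi((1-\lambda)\beta)$\\
check of $A$ & demand & $A$ & $-|A|\lambda\beta\muD$ & $0$
\end{tabular}
\end{center}
A state of the chain records the period, the current node or edge of the game, and the assignment of leaves to slots. The chain starts in the idle state and moves to a uniformly random successor. The successors are as follows.
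\begin{enumerate}
\item Idle is followed by idle or by the start of an episode. If $\lambda<1$, an episode starts with a load at the start node. If $\lambda=1$, the load is preceded by $\rho$ fill states and then $\rho$ drain states.
\item A load or erase is followed by a check of $R$, or by a write for any outgoing edge of the current node. At a final node it may also be followed by a check of slot 4 alone.
\item Consider a write for an edge $(i,j)$, and let $W=\{a,b,c\}$. It may be followed by a check of any of the sets
\begin{equation}\label{eq:sets}
R,\qquad \{c,i,j\},\qquad \{a\}\cup(R\setminus K)\ \text{ for each condition }p=y(K),
\end{equation}
or of the complement of any of them among the leaves. It may also be followed by an erase at the head of the edge. For that erase, $a$ takes over slot $i$, $b$ takes over slot $j$, and the two replaced leaves join $c$ as the new workspace.
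\item Every check is followed by idle.
\end{enumerate}
We keep only the states reachable from idle, so the chain is irreducible and aperiodic. We choose the amounts $\gamma$ so that distinct successors of a state have distinct imbalances.

\begin{lemma}[Realization]\label{lem:real}\leavevmode
\begin{enumerate}
\item If some winning strategy keeps $\|y\|_\infty\le1$, then there is a perfect policy.
\item Under any perfect policy, the deviations on $R$ play a winning strategy in the first episode. More precisely, $k$ periods after the load they equal $\beta\lambda^ky/2$.
\item If nature can force a loss within a fixed number of moves, then $J^\star>0$. If $\lambda<1$, this remains true when $S$ and $U$ are replaced by any finite values.
\end{enumerate}
\end{lemma}
\begin{proof}
A check of $A$ can be served only if $s(A)\ge\beta|A|$. The total energy is so tight that these inequalities become equalities. See Appendix~\ref{app:star}.
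\end{proof}

\subsection{Undecidability}
\begin{proof}[Proof of Theorem~\ref{thm:star} and of the second part of Theorem~\ref{thm:size}]
Compile the graph of Lemma~\ref{lem:linear} for $H$, and start with the data $x(e,1)/(30\cdot4^e)$. The forced play keeps $\|y\|_\infty\le1$. If $e\notin H$, then $y_4\ge0$ whenever the final node is reached, so this play is winning. If $e\in H$, nature follows a fixed walk that ends with $y_4<0$. Now apply parts 1 and 3 of Lemma~\ref{lem:real}. Only the load period depends on $e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:policy}]
We use a standard source of non-computable choices: there are disjoint r.e.\ sets $H_0,H_1$ such that no decidable set contains $H_1$ and is disjoint from $H_0$ \cite{Kle}. Start a game with the data $(1,1,0,1)/30$. It has three stages.
\begin{enumerate}
\item Nature repeats, as often as it likes, a compiled loop that doubles $x_2$ and quadruples $x_4$. A coordinate is doubled by adding it to $x_3$, adding $x_3$ back, and clearing $x_3$. After $e$ repetitions the data are proportional to $x(e,0)$.
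\item On an edge $(5,6)$ with no condition, the controller chooses $y_5=\zeta y_1$.
\item Nature chooses a branch. Branch 0 subtracts $y_5$ from $y_4$, and branch 1 adds $y_5-y_1$ to $y_4$. Both then clear $y_5$, and no halving is done in these steps. The data are now proportional to $x(e,\zeta)$ or $x(e,1-\zeta)$, respectively. Branch $b$ continues with the compiled graph for $H_b$.
\end{enumerate}
By Lemma~\ref{lem:linear} and disjointness, the controller wins by choosing $\zeta=1$ if $e\in H_1$ and $\zeta=0$ otherwise. The first five slots then stay within $6/30$ in absolute value, so $\|y\|_\infty\le1$. Hence a perfect policy exists.

The same lemma shows that every winning strategy has $\zeta\le0$ for $e\in H_0$ and $\zeta\ge1$ for $e\in H_1$. Given a computable perfect policy, part 2 of Lemma~\ref{lem:real} lets us compute from $e$ a rational number within $1/4$ of $\zeta$. Comparing it with $1/2$ defines a decidable set that contains $H_1$ and misses $H_0$, a contradiction.
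\end{proof}

\section{Analysis for I.I.D.\ Disturbances}
Independent disturbances arrive in every order, so no Markov chain is available to keep track of the computation. By Proposition~\ref{prop:lp} we must also work at positive cost. We arrange for a known, unavoidable cost whose minimization forces certain storages to be emptied. An emptied storage reveals its level through its operation, and the network can then constrain that operation. All storages in this section are lossless.

\subsection{Two Ingredients}
A \emph{hinge problem} has $n$ storages, no network, and the cost
\begin{equation}\label{eq:hinge}
c_\omega(u)=\sum_{k=1}^{m}\big(a_k\cdot u-b_k(\omega)\big)^+,\qquad u\in[-U,U]^n.
\end{equation}
Its optimal average cost does not depend on the initial levels, since any level can be reached in $\rho=\lceil S/U\rceil$ periods.

\begin{lemma}[Network Realization]\label{lem:net}
Fix rational vectors $a_k$ and a rational $B>0$. There are a DC network, with positive rational admittances and capacities, and a rational $\varepsilon>0$ with the following property. For any rational $b_k(\omega)$ with $|a_k\cdot u-b_k(\omega)|\le B$ on $[-U,U]^n$, one can compute imbalances $\delta(\omega)$ for which the optimal absolute imbalance is $\varepsilon$ times the optimal cost of \eqref{eq:hinge}.
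\end{lemma}
\begin{proof}
We perturb the admittances of a complete graph so that one line measures each $a_k\cdot u$. See Appendix~\ref{app:iid}.
\end{proof}

The second ingredient is a strict form of the known optimality of greedy balancing for one storage \cite{SEG}.

\begin{lemma}[Strict Optimality of Greedy Operation]\label{lem:greedy}
Let $C>0$ be rational, and let $\xi$ take one positive and one negative rational value, each with probability $1/2$. For $x\in[0,C]$, let $\hat x$ be the point of $[0,C]$ nearest to $x+\xi$, and let $o=(x+\xi-C)^+$. There are a continuous function $h$ on $[0,C]$, a rational $\bar o>0$ and a $\kappa>0$ such that, for all $x,x'\in[0,C]$ and both values of $\xi$,
\begin{align}
\E[o+h(\hat x)]&=\bar o+h(x),\label{eq:poisson}\\
(x+\xi-x')^++h(x')&\ge o+h(\hat x)+\kappa|x'-\hat x|.\label{eq:strict}
\end{align}
Equality holds in \eqref{eq:strict} at $x'=\hat x$.
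\end{lemma}
\begin{proof}
A coupling shows that the relative value function has slopes bounded away from 0 and 1. See Appendix~\ref{app:iid}.
\end{proof}

\subsection{Construction}
Put $\eta=U/(\rho+1)$. Take the graph of Lemma~\ref{lem:linear} for $H$, and let $\R^d$ consist of one block $\R^4$ for each node. The \emph{letters} are the edges and one extra symbol $*$.

For an edge $a$, the matrix $M_a$ maps the block of its tail to the block of its head by one quarter of its operation, and it annihilates all other blocks. We put $q_a=0$. For the extra letter, $M_*=0$, and $q_*$ is the multiple of $x(e,1)$ by a positive scalar, placed in the start block, with $\|q_*\|_\infty=\eta/(2\rho)$. Thus $\|M_a\|_\infty\le1/2$ for every letter.

Let $\ell(y)$ be the fourth coordinate of the final block. Let $\mathcal K$ be the convex cone generated by all vectors $M_{a_k}\cdots M_{a_1}q_*$ with $k\ge0$. Such a product is zero unless its letters form a walk from the start node. By Lemma~\ref{lem:linear},
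\begin{equation}\label{eq:cone}
\ell\ge0\ \text{on }\mathcal K\quad\Longleftrightarrow\quad e\notin H.
\end{equation}

The hinge problem has one storage called the \emph{sensor} and two \emph{banks}, each made of $d$ pairs of storages. The sum of the two levels in a pair is its \emph{mass}. The differences of the two levels in the pairs of bank $j$ form a vector $y_j\in\R^d$. Its change $\Delta y_j$ in one period is linear in $u$.

An outcome $\omega=(j,a)$ consists of a \emph{target} bank $j\in\{1,2\}$ and a letter $a$. The other bank $j'$ is the \emph{source}. A \emph{group} $G$ is either a pair or the sensor, and it receives the signal
\[
\xi_G(\omega)=\begin{cases}
\eta&\text{for a pair in the target},\\
-U&\text{for a pair in the source},\\
(-1)^jS/\rho&\text{for the sensor}.
\end{cases}
\]
Let $\chi=(-1)^j\rho\,u_{\rm sensor}/S$, so that $\chi=1$ when the sensor follows its signal. The cost is
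\begin{equation}\label{eq:cost}
c_\omega(u)=\sum_G\big(\xi_G(\omega)-u(G)\big)^++L_\omega(u),
\end{equation}
where
\[
L_\omega(u)=\big(\ell(\Delta y_{j'})\big)^++\sum_{i=1}^d\sum_{\pm}\Big(\pm\big(\Delta y_j+M_a\Delta y_{j'}-q_a\big)_i-2\eta(1-\chi)\Big)^+ .
\]
While the sensor moves, $L_\omega$ ties the change in the target to the change in the source. When the same target repeats too often, the sensor stops and this tie is relaxed.

Apply Lemma~\ref{lem:greedy} to each group, with $C=2S$ for a pair and $C=S$ for the sensor. Let $\bar J$ be the sum of the resulting numbers $\bar o$. It is rational, positive and independent of $e$.

\begin{lemma}[Performance]\label{lem:perf}
For i.i.d.\ uniform outcomes, the optimal average cost of \eqref{eq:cost} equals $\bar J$ if $e\notin H$ and exceeds $\bar J$ if $e\in H$.
\end{lemma}
\begin{proof}
Attaining $\bar J$ forces every group to be greedy. When the targets alternate, the banks then multiply by the matrices $M_a$. See Appendix~\ref{app:iid}.
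\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
To write \eqref{eq:cost} in the form \eqref{eq:hinge}, give each term of each outcome its own index $k$. Switch that term off at the other outcomes by a large constant $b_k(\omega)$. The vectors $a_k$ do not depend on $e$, and the $b_k(\omega)$ are bounded uniformly in $e$. So one network from Lemma~\ref{lem:net} serves all $e$. Lemma~\ref{lem:perf} gives the theorem with $J^\circ=\varepsilon\bar J$.
\end{proof}

\section{Conclusions and Future Work}
The interval estimate of \cite{QCYR} cannot be replaced by an exact finite computation under either of that paper's disturbance models. With Markov disturbances and self-discharge, one cannot even decide whether any amount of storage removes the shortfall.

Several cases remain open. (i) Our i.i.d.\ construction uses a large meshed network, and we do not know whether the i.i.d.\ problem is decidable on trees. (ii) Both constructions correlate the imbalances across buses, and independent buses may be easier. (iii) We do not claim that ten buses are necessary. (iv) For $\lambda=1$ we decide whether a sufficient capacity exists, but we do not know whether the least one can be computed to arbitrary accuracy.

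\appendix
\section{Proofs for Star Networks}\label{app:star}
\noindent{\bf Proof of Lemma~\ref{lem:linear}.}
Consider finite programs that hold one positive integer $n$ and have three kinds of instruction: multiply $n$ by a constant $\nu$ and jump; divide $n$ by $\nu$ if $\nu$ divides $n$, and jump according to whether it did; halt. For every r.e.\ set $H'$, some such program halts from $n=2^e$ exactly when $e\in H'$ \cite[Chapter 14]{Min}. It is a counter machine whose counters are the prime exponents of $n$.

Each non-halting instruction is a finite list of rules of the form ``if $n=qk+r$ for an integer $k\ge0$, replace $n$ by $q'k+r'$ and jump'', exactly one of which applies. Multiplication has $(q,r,q',r')=(1,0,\nu,0)$. Division has $(\nu,0,1,0)$ and $(\nu,r,\nu,r)$ for $0<r<\nu$.

The coordinate $x_1=1$ never changes. For $i\in\{2,3\}$, to \emph{step} $x_i$ up or down means to perform
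\[
x_4\leftarrow x_4\pm2x_i+x_1,\qquad\text{then}\qquad x_i\leftarrow x_i\pm x_1 .
\]
This takes four elementary operations and preserves $x_4-x_2^2-x_3^2$, which is initially $-\alpha$.

The graph has a node for each instruction. For each rule we attach the following subgraph, ending at the node to which the rule jumps.
\begin{enumerate}
\item Step $x_2$ down $r$ times and $x_3$ up $r'$ times.
\item Traverse any number of times a loop that steps $x_2$ down $q$ times and $x_3$ up $q'$ times.
\item Perform $x_2\leftarrow0$, then $x_2\leftarrow x_2+x_3$, then $x_3\leftarrow0$.
\end{enumerate}
The third stage raises $x_4-x_2^2-x_3^2$ by the square of the integer discarded from $x_2$. A halting node has a loop that steps $x_2$ down, and an identity edge to the final node.

At the final node, $x_4+\alpha$ is therefore $x_2^2$ plus the sum of the squares of all discarded integers. Suppose a rule is entered with $(x_2,x_3)=(n,0)$ and its loop is traversed $k$ times. The discarded integer is $n-qk-r$, and the result is $(q'k+r',0)$. So if $x_4+\alpha$ ends at zero, the walk follows the true computation, which halts. Conversely, following a halting computation and then stepping $x_2$ down to zero gives $x_4+\alpha=0$. \qed

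\medskip\noindent{\bf Proof of Lemma~\ref{lem:real}.}

\emph{Part 1.} Keep the storages empty when idle. In fill, drain and load periods, choose $\phi(u_v)=w_v$. Just after the load, the deviations on $R$ are $\beta y^0/2$ and $W$ is empty.

In write and erase periods use $u_v=(1-\lambda)\beta$ on the register, which multiplies its deviations by $\lambda$. Suppose a write is the $k$th period after the load, and the strategy chooses $p$. Charge $a,b,c$ so that their deviations are $\beta\lambda^k/2$ times
\[
p,\qquad y_i+y_j-p,\qquad -(y_i+y_j).
\]
Their levels sum to $3\beta$. The deviations sum to zero over each set in \eqref{eq:sets} and over its complement. In an erase, empty the new workspace, which holds $3\beta$. In a check, empty every storage.

Every checked set $A$ holds at least $\beta|A|$. For the check of slot 4 this is because the strategy is winning. Outside the fill and drain periods, all levels lie in $[0,2\beta]$, so $|u_v|\le2\beta\le U$ and $|\phi(u_v)|\le F/2$. Thus the policy is feasible and \eqref{eq:suff} always holds.

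\emph{A finite-horizon claim.} Suppose that the storages are empty before a load, and that there is no shortfall in that period or in any possible continuation of $2T+1$ periods. We claim that the deviations on $R$, divided by $\beta\lambda^k/2$, play $T$ moves without losing. The proof uses neither the capacity $S$ nor the limit $U$.

Since $\phi(u_v)\ge\muD u_v\ge-\muD\lambda s_v$, inequality \eqref{eq:demand} gives $s(A)\ge\beta|A|$ whenever a check of $A$ can come next. We consider the three other kinds of period in turn.

After the load, \eqref{eq:supply} shows that $W$ is empty and that $s_v\le\beta+\beta y_v^0/2$ on $R$. These bounds sum to $6\beta$, so the check of $R$ makes them equalities.

In a write, \eqref{eq:supply} gives $u_v\le(1-\lambda)\beta$ on $R$. The check of $R$ forces equality, so the deviations on $R$ are multiplied by $\lambda$. The second inequality in \eqref{eq:supply} then shows that $W$, which was empty, now holds at most $3\beta$. The check of $W$ forces equality. The new deviations $D_v=s_v-\beta$ thus sum to zero over all nine leaves. Each set in \eqref{eq:sets} is checked together with its complement, so $D$ sums to zero on it. Together with $D(R)=D(W)=0$, this gives
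\[
D_a+D_b=D_i+D_j,\qquad D_a=D(K)\ \text{ for each listed }K.
\]
This is a legal move.

In an erase, the new workspace holds $3\beta$, so the first sum in \eqref{eq:demand} is at least $z$. Hence the workspace is emptied, and $u_v\le(1-\lambda)\beta$ on the new register. The check of $R$ again forces equality. At a final node, the check of slot 4 gives $y_4\ge0$. This proves the claim.

\emph{Part 2.} Summing the residuals over all buses and using $\muD u\le\phi(u)$ gives
\begin{equation}\label{eq:energy}
\|s(t+1)\|_1\le\lambda\|s(t)\|_1+\Big(\sum_v\delta_v(t)+g(t)\Big)\big/\muD .
\end{equation}
The total imbalance is $0$ in an idle period and $-9\muD S/\rho$ in a drain period. So under a perfect policy the storages are empty before the first load. The claim then applies for every $T$.

\emph{Part 3.} Suppose nature can force a loss within $T$ moves. Let $V(s)$ be the least expected shortfall in the $2T+2$ periods that begin with a load from levels $s$, with the constraints $s_v\le S$ and $|u_v|\le U$ removed. This is the value of a finite linear program that is feasible and bounded below, so it is attained. By the claim, $V(0)>0$. From empty storages one can imitate a policy for $s$ by adding $\lambda s$ to the first operation. Therefore
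\[
V(s)\ge V(0)-\|s\|_1/\muC .
\]

Call the following sequence of states an \emph{approach}. If $\lambda=1$, it consists of the $\rho$ drain states and the load. If $\lambda<1$, it consists of $n$ idle states and the load, where $9S\lambda^n\le\muC V(0)/2$. Such an $n$ exists for every finite $S$.

Let $X$ be the shortfall during an approach, before its load. By \eqref{eq:energy}, the levels before the load satisfy $\|s\|_1\le\muC V(0)/2+X/\muD$. Conditional on an approach and on the earlier history, the expected shortfall during it and the next $2T+1$ periods is thus at least
\[
X+\Big(\frac{V(0)}2-\frac X{\muC\muD}\Big)^+\ \ge\ \frac{\muC\muD V(0)}2 .
\]
The probability that an approach begins at time $t$ tends to a positive limit. Each period lies in a bounded number of these windows. Hence the average cost has a positive lower bound that does not depend on the policy. \qed

\section{Proofs for I.I.D.\ Disturbances}\label{app:iid}
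\noindent{\bf Proof of Lemma~\ref{lem:net}.}
Take $N=2n+2m$ buses: $n$ \emph{primary} and $n$ \emph{mirror} buses with storage, and two buses $k_+,k_-$ without storage for each $k$. Let $d_k\in\R^N$ equal $\pm1$ at $k_\pm$ and zero elsewhere. Let $\hat a_k$ equal $-a_k/2$ on the primary buses, $a_k/2$ on the mirror buses, and zero elsewhere. With $\Pi$ the orthogonal projection onto $\mathbf 1^\perp$, define
\[
Z=\frac1N\Big(\Pi+\frac\varepsilon2\sum_k\big(d_k\hat a_k^\top+\hat a_kd_k^\top\big)\Big).
\]
This matrix is symmetric and annihilates $\mathbf 1$. For small $\varepsilon$ it is invertible on $\mathbf 1^\perp$. Its pseudoinverse tends to $N\Pi$ as $\varepsilon\to0$, and $N\Pi$ has all off-diagonal entries equal to $-1$. So for a small rational $\varepsilon>0$, the pseudoinverse is the Laplacian of a complete graph with positive rational admittances. Fix such an $\varepsilon$ with $\varepsilon\sum_k\|\hat a_k\|_\infty\le1$.

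An injection $p\perp\mathbf 1$ produces the angle difference $d_k^\top Zp=(d_k+\varepsilon\hat a_k)\cdot p/N$ across the line $k_+k_-$. Choose the capacity of this line so that its constraint reads
\[
|(d_k+\varepsilon\hat a_k)\cdot p|\le\varepsilon B .
\]
Set $\delta(\omega)=\frac\varepsilon2\sum_k(B-b_k(\omega))d_k$.

Let $u$ and $u'$ be the operations at the primary and mirror buses, and put $\tilde u=(u-u')/2$. This is a feasible operation for the hinge problem, with levels $(s+S\mathbf 1-s')/2$. The injection is $p=\delta-(u,u',0)-r$, so
\begin{equation}\label{eq:line}
(d_k+\varepsilon\hat a_k)\cdot p=\varepsilon\big(B+a_k\cdot\tilde u-b_k(\omega)\big)-(d_k+\varepsilon\hat a_k)\cdot r .
\end{equation}
Let $r^{\rm st}$ be the part of $r$ on the storage buses. The line constraint gives
\[
\varepsilon\big(a_k\cdot\tilde u-b_k(\omega)\big)^+\le|r_{k_+}|+|r_{k_-}|+\varepsilon\|\hat a_k\|_\infty\|r^{\rm st}\|_1 .
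\]
Summing over $k$ yields $\varepsilon c_\omega(\tilde u)\le\|r\|_1$. This is the lower bound.

For the upper bound, first fill the mirror storages in $\rho$ periods, using zero flows. Then follow any policy $u$ for the hinge problem, with
\[
u'=-u,\qquad r=\frac\varepsilon2\sum_k\big(a_k\cdot u-b_k(\omega)\big)^+d_k .
\]
The injections sum to zero, the quantity \eqref{eq:line} lies in $[0,\varepsilon B]$, and $\|r\|_1=\varepsilon c_\omega(u)$. These injections are bounded independently of the $b_k$. We give the remaining lines capacities large enough to carry them. \qed

\medskip\noindent{\bf Proof of Lemma~\ref{lem:greedy}.}
Run the recursion $x\mapsto\hat x$ from every starting point with the same i.i.d.\ signals. Let $o_t(x)$ be the overflow in period $t$ when starting from $x$.

For $x<\tilde x$, the gap between the two paths stays nonnegative. In period $t$ it decreases by $o_t(\tilde x)-o_t(x)\ge0$, plus a nonnegative amount lost at the lower boundary. Hence
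\[
0\le\sum_t\big(o_t(\tilde x)-o_t(x)\big)\le\tilde x-x .
\]
Choose an integer $K$ with $K\min|\xi|\ge C$, and put $\kappa=2^{-K}$. If the first $K$ signals are positive, the paths merge at $C$ and the sum equals $\tilde x-x$. If they are negative, the paths merge at $0$ and the sum is zero. So all difference quotients of
\[
h(x)=\sum_t\E[o_t(x)-o_t(0)]
\]
lie in $[\kappa,1-\kappa]$.

The path from $0$ is a finite irreducible aperiodic Markov chain with rational data, and it reaches $C$. Thus $\bar o=\lim_t\E o_t(0)$ exists and is a positive rational. Put $O_n(x)=\sum_{t\le n}\E o_t(x)$. Then $O_{n+1}(x)=\E[o+O_n(\hat x)]$. Subtracting $O_n(0)$ and letting $n\to\infty$ gives \eqref{eq:poisson}.

For \eqref{eq:strict} there are three cases. If $x'=\hat x$, then $(x+\xi-x')^+=o$. If $x'>\hat x$, both $o$ and $(x+\xi-x')^+$ vanish, and $h(x')-h(\hat x)\ge\kappa(x'-\hat x)$. If $x'<\hat x$, then $(x+\xi-x')^+=o+\hat x-x'$, and $h(\hat x)-h(x')\le(1-\kappa)(\hat x-x')$. \qed

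\medskip\noindent{\bf Proof of Lemma~\ref{lem:perf}.}
Let $x_G$ and $x_G'$ be the total level of group $G$ before and after a period. Define the \emph{excess} of the period as
\[
L_\omega(u)+\sum_G\Big[(x_G+\xi_G-x'_G)^++h_G(x'_G)-o_G-h_G(\hat x_G)\Big].
\]
By \eqref{eq:strict}, the excess is nonnegative. It vanishes exactly when $L_\omega(u)=0$ and every group is \emph{greedy}, meaning $x_G'=\hat x_G$. Since $\omega(t)$ is independent of $s(t)$, equation \eqref{eq:poisson} and telescoping show that every policy satisfies
\begin{equation}\label{eq:tele}
\E\sum_{t=1}^Tc_{\omega(t)}(u(t))=T\bar J+\E\sum_{t=1}^T\text{excess}(t)+O(1).
\end{equation}

\noindent{\bf Case 1: $e\notin H$.} Start with empty storages and keep every group greedy. The sensor level stays a multiple of $S/\rho$, so $\chi\in\{0,1\}$. Update the differences by
\[
y_j\leftarrow\begin{cases}y_j+M_ay_{j'}+q_a&\text{if }\chi=1,\\0&\text{if }\chi=0,\end{cases}
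\qquad\text{and then}\qquad y_{j'}\leftarrow0 .
\]
Both vectors remain in $\mathcal K$.

We first check feasibility. Call a maximal sequence of periods with the same target a \emph{run}. The target starts a run with $y_j=0$. The source can be nonzero only in the first period of the run. Also, $\chi=1$ can hold only in the first $\rho$ periods of the run. By induction over runs,
\[
\|y_j\|_\infty\le\frac\eta2+\rho\cdot\frac\eta{2\rho}=\eta .
\]
A pair with mass $x$ and difference $y$ has both levels in $[0,S]$ exactly when $|y|\le\min(x,2S-x)$. This is automatic when $y=0$. A nonzero difference occurs only in the target, after a period with $\chi=1$. Before that run, the mass was at most $2S-U$, because the bank was either the source or initially empty. It has since been raised by $\eta$ between one and $\rho$ times. So it lies in $[\eta,\ 2S-U+\rho\eta]=[\eta,\ 2S-\eta]$, as required. In one period a mass changes by at most $U$ and a difference by at most $\eta$, so $|u_v|\le(U+\eta)/2\le U$. The sensor moves by at most $S/\rho\le U$.

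We next check that $L_\omega(u)=0$. By \eqref{eq:cone}, $\ell(\Delta y_{j'})=-\ell(y_{j'})\le0$. The vector $\Delta y_j+M_a\Delta y_{j'}-q_a$ is zero if $\chi=1$. If $\chi=0$, its norm is at most $\eta+\eta/2+\eta/(2\rho)\le2\eta$. So the excess is always zero, and \eqref{eq:tele} shows that the optimal cost is $\bar J$.

\medskip\noindent{\bf Case 2: $e\in H$.} By \eqref{eq:cone} there are letters with $\ell(M_{a_k}\cdots M_{a_1}q_*)<0$. Fix a word of outcomes whose targets alternate. Its letters are $2\lceil2S/(\rho\eta)\rceil+4$ copies of $*$, followed by $*,a_1,\dots,a_k,*$. Suppose that some feasible trajectory, from any initial levels, has zero excess throughout this word.

All groups are then greedy. A greedy sensor has room for a full step in the direction opposite to its last signal, so $\chi=1$ from the second period on. Between consecutive periods in which a pair is in the source, its mass after the period changes from $x$ to at most $(x-\rho\eta)^+$. So by the end of the initial block of letters, the source is emptied in every period.

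From then on, the target starts each period with $y_j=0$, and $\Delta y_{j'}=-y_{j'}$. The condition $L_\omega(u)=0$ now says
\[
y_j(t+1)=M_ay_{j'}(t)+q_a,\qquad \ell(y_{j'}(t))\ge0 .
\]
In the last period of the word the source holds $M_{a_k}\cdots M_{a_1}q_*$, a contradiction.

The total excess along the word is a continuous function on the compact set of feasible trajectories. It therefore has a positive minimum $\theta$. If the word has length $T_0$, it begins at any given time with probability $|\Omega|^{-T_0}$. By \eqref{eq:tele}, every policy has average cost at least $\bar J+\theta|\Omega|^{-T_0}/T_0$. \qed

\section{The Decidable Cases}\label{app:dec}
Let there be $n$ storages. Let $\cU_\omega\subset[-U,U]^n$ be the set of operations for which some feasible flow gives zero cost in state $\omega$. It is a projection of an explicit rational polytope.

If $J^\star=0$, then along every finite walk of the chain there is a feasible trajectory of zero cost, from some initial levels. Otherwise compactness would give a positive minimum cost along that walk, which occurs with positive frequency.

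\medskip\noindent{\bf Proof of Proposition~\ref{prop:lp}.}
We show that $J^\star=0$ exactly when every $\cU_\omega$ meets $(1-\lambda)[0,S]^n$. This is a linear feasibility problem. Invariance conditions of this kind are familiar in inventory control \cite{BRU}.

If the condition holds, use an operation $(1-\lambda)z_\omega\in\cU_\omega$ with $z_\omega\in[0,S]^n$. The levels stay in the box by convexity, and the cost is zero. Conversely, suppose $J^\star=0$, and take a zero-cost trajectory along $T$ repetitions of $\omega$. Its average operation lies in $\cU_\omega$. It also equals $1-\lambda$ times the average level, up to $O(1/T)$. Let $T\to\infty$. \qed

\medskip\noindent{\bf Proof of the first part of Theorem~\ref{thm:size}.}
Let $\lambda=1$. We show that some finite $S$ gives $J^\star=0$ exactly when
\begin{equation}\label{eq:cycle}
0\in\cU_{\omega_1}+\dots+\cU_{\omega_k}\quad\text{for every simple cycle }\omega_1,\dots,\omega_k\text{ of the chain}.
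\end{equation}
This is a finite list of linear feasibility problems.

For necessity, take a zero-cost trajectory along $T$ repetitions of a cycle. Its average displacement per repetition lies in the compact convex set in \eqref{eq:cycle} and has norm $O(1/T)$.

For sufficiency, note that every state lies on a cycle, so every $\cU_\omega$ is nonempty. Let $\sigma_\omega$ be the support function of $-\cU_\omega$. By \eqref{eq:cycle}, these functions have a nonnegative sum around every cycle. Define
\[
\psi_\omega(p)=\min\Big\{\sum_{i=1}^k\sigma_{\omega_i}(p):\ k\ge0,\ \ \omega\to\omega_1\to\dots\to\omega_k\text{ is a walk}\Big\}.
\]
The minimum is attained on a simple path, and $\psi_\omega\le\sigma_{\omega'}+\psi_{\omega'}$ for each transition $\omega\to\omega'$.

A minimum of finitely many sublinear functions $f_i$ is a difference of sublinear functions, because
\[
\min_if_i=\sum_if_i-\max_j\sum_{i\ne j}f_i .
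\]
Let $\Psi$ be the sum over $\omega$ of the subtracted parts. Each $\Psi+\psi_\omega$ is then finite and sublinear, so it is the support function of a nonempty compact convex set $P_\omega$. The inequality for $\psi$ becomes
\[
P_\omega\subset P_{\omega'}-\cU_{\omega'} .
\]
Thus, from any level in $P_\omega$, some zero-cost operation in the next state $\omega'$ leads into $P_{\omega'}$.

Translate all these sets by one vector so that they lie in a box $[0,S]^n$. Fix a state $\omega$, move to a point of $P_\omega$, and wait until the chain visits $\omega$. This has finite expected cost, and all later periods can be served at zero cost. Hence $J^\star=0$. \qed

\end{document}
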